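# Exact false discovery rate control for peaks and regions of change under local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A significance map is read through its peaks and connected regions, whose number and position depend on the data. False discovery rate (FDR) calculations for such features usually rest on the Poisson clumping heuristic or on asymptotics. We prove that, after ordinary greedy declustering, the Poisson calculation is an exact upper bound, even at data-driven thresholds. The only assumption is that each $p$-value is valid given the data outside its neighborhood. This yields polynomial-time procedures with finite-sample directional FDR control for peaks and data-defined regions, without a grid of blocks or a logarithmic correction. We also obtain exponential tail bounds and a bound valid at all thresholds at once. In contrast, counting local extrema or connected components directly has worst-case FDR $\alpha\log(1/\alpha)+O(\alpha)$.

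## 1. Introduction

Studies of environmental change test for a trend at thousands of pixels, but their conclusions are about places. A land use manager wants to know how many of the regions on a map are real, and whether each is improving or declining. An error rate computed over pixels does not answer this, since one large true region can pay for many small false ones. The same difficulty arises with peaks in brain images and loci in genome scans.

Clements et al. (2014) studied vegetation trends at about 50,000 East African pixels. They divided the map into square subregions and gave a three-stage procedure that controls the mixed directional FDR (mdFDR) if the subregions are independent. They left open the effect of dependence between subregions, the choice of subregion size, and whether cluster-based procedures can make directional claims. These questions have a common source. Neither the dependence nor the findings, such as the decline south of Lake Victoria, follow a grid drawn in advance.

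The natural remedy is to let the data define the clusters and to apply the Benjamini–Hochberg (BH) rule to their number. The usual justification treats false clusters as a Poisson process independent of the true ones. That is only an approximation, and it is then used at a threshold chosen from the same data.

This article replaces the approximation with an inequality. We keep the most significant site, discard its neighbors, and repeat. Once a site is known to be kept, all other kept sites can be computed without looking at its neighborhood. From this observation we derive Poisson moment bounds for a large class of adaptive rules, under arbitrary dependence among neighbors. To our knowledge, these give the first finite-sample FDR guarantee at the uncorrected BH critical values for greedily declustered peaks, or for data-defined connected regions, under such dependence.

Section 2 describes the model. Section 3 reviews earlier work and presents the procedures and their guarantees. Section 4 compares them with existing methods, Section 5 applies them to spatial fields, and Section 6 concludes. Proofs are in the Appendix.

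## 2. Model description and the statistical problem

There are $m$ sites and $q$ seasons. From the data $Z_i$ at site $i$ we compute a statistic $T_{ik}$ and a $p$-value $P_{ik}$ for the hypothesis $\beta_{ik}=0$ of no trend in season $k$. A rejection comes with the claim that $\beta_{ik}$ has the sign of $T_{ik}$. The claim is wrong if $\beta_{ik}=0$ (a Type I error) or if $\beta_{ik}$ has the opposite sign (a Type III error). Put $Q_{ik}=P_{ik}$ if the claim would be wrong, and $Q_{ik}=\infty$ otherwise.

Dependence is described by a known graph $G$ on the sites. For instance, $G$ may join sites that lie within the range of dependence. Let $N_i$ consist of $i$ and its neighbors, and let $N_J=\bigcup_{i\in J}N_i$. A set of sites is *separated* if no two of its members are adjacent. With $\mathcal F_i=\sigma(Z_j:j\notin N_i)$, we assume throughout that

$$
\Pr(Q_{ik}\le t\mid\mathcal F_i)\le c_{ik}t\qquad\text{for all }t\ge0, \tag{2.1}
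$$

where the constants $c_{ik}$ have average $\bar c\le1$. Nothing is assumed about the joint law of neighbors.

Suppose, for example, that $Z_i$ is independent of $\mathcal F_i$ and the tests are two-sided normal tests. Then $c_{ik}=1$ for true nulls and $c_{ik}=1/2$ for the others. Hence $\bar c=(1+\pi_0)/2$, where $\pi_0$ is the proportion of true nulls. Prior weights with mean one are included by dividing $P_{ik}$, and multiplying $c_{ik}$, by the weight.

The *score* of site $i$ is $P_i=q\min_kP_{ik}$. At threshold $t$ one announces the seasons with $qP_{ik}\le t$. One of these claims is wrong exactly when $Q_i=q\min_kQ_{ik}$ is at most $t$, and we then call the site *false at $t$*. By the union bound,

$$
\Pr(Q_i\le t\mid\mathcal F_i)\le c_it,\qquad c_i=\frac1q\sum_kc_{ik},\qquad \sum_ic_i=m\bar c. \tag{2.2}
$$

Except for Theorem 3.1(i), our error bounds use only (2.2) and the fact that $P_i$ and $Q_i$ are $[0,\infty]$-valued functions of $Z_i$.

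Our goal is to report regions determined by the excursion sets $\mathcal E(t)=\{i:P_i\le t\}$, together with sites, seasons and directions, and to control the proportion of errors at each of these levels. All error proportions are zero when nothing is reported, and $0<\alpha<1$.

## 3. The proposed multiple testing procedures

### 3.1. Background in multiple testing

The procedure of Benjamini and Hochberg (1995) finds the largest $s$ such that at least $s$ of $m$ $p$-values are at most $\alpha s/m$. Benjamini and Yekutieli (2005) treat its directional version. Extensions to groups fixed in advance include Benjamini and Heller (2007), Benjamini and Bogomolov (2014), Barber and Ramdas (2017) and Guo and Sarkar (2020).

For clusters defined by the data, Perone Pacifico et al. (2004) bound the proportion of false clusters by inverting tests over subsets. Chumbley et al. (2010) apply BH to peaks using random field approximations. Schwartzman, Gavrilov and Adler (2011) and Cheng and Schwartzman (2017) prove asymptotic FDR control for peaks. Siegmund, Zhang and Yakir (2011) prove control when the false clusters form a Poisson process independent of the true ones, as the clumping heuristic suggests [Aldous (1989)]. Brzyski et al. (2017) combine greedy clumping with BH in genetics, and their guarantee requires further conditions on dependence and selection.

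Two finite-sample results are closest to ours. Katsevich, Sabatti and Bogomolov (2023) apply BH to a filtered count of discoveries. They require either a monotone filter with positive dependence, or independence or block independence with a suitable filter. Otherwise they need a logarithmic correction. Nguyen and Fithian (2025) work with a dependency graph and control the FDR over sites for monotone procedures whose decision at a site ignores its neighbors. Their IndBH procedure is based on maximum separated sets, which are NP-hard to find in general.

Neither the number of greedily selected peaks nor the number of connected regions is monotone in the $p$-values. One new significant site can suppress several peaks or join several regions.

### 3.2. Declustering and its use in forming regions

Order the sites by increasing score, breaking ties by index. Going through them in this order, call a site a *seed* if none of its earlier neighbors is a seed. This is the familiar operation known as clumping or non-maximum suppression, and it corresponds to the third hard-core model of Matérn (1960).

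Let $\Pi$ be the set of seeds and $\Pi(t)=\Pi\cap\mathcal E(t)$. Then $\Pi$ is separated and $\mathcal E(t)\subseteq N_{\Pi(t)}$. Let $\Pi^{(-J)}$ be the seeds obtained when only the sites outside $N_J$ are used. The identity behind our results is

$$
J\subseteq\Pi\quad\Longrightarrow\quad \Pi=J\cup\Pi^{(-J)}. \tag{3.1}
$$

To form regions, fix any *linking graph* $L$ on the sites. The regions of a separated set $A$ are the connected components of $L$ restricted to $A$, and $S(A)$ is their number. The *territory* of a region is the union of the neighborhoods of its seeds. Two choices are of special interest.

* **Peaks.** If $L$ has no edges, each seed is a region.
* **Contiguous regions.** If $L$ joins sites at $G$-distance at most three, the territories are the connected components of $N_A$. Every connected component of $\mathcal E(t)$ then lies in a single territory of $\Pi(t)$. A large area of change is therefore counted once.

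### 3.3. The proposed procedures

**Procedure 1 (Three-stage regional BH).**

*Stage 1.* Among the nonempty sets $\Pi(t)$, find the largest set $A$ such that
$$\max_{i\in A}P_i\le\alpha S(A)/m.$$
If there is none, report nothing. Otherwise report its $S=S(A)$ regions and put $\tau=\alpha S/m$.

*Stage 2.* For a site $i$, let $\tau^{(i)}$ be the threshold that Stage 1 produces from the seed set $\{i\}\cup\Pi^{(-\{i\})}$ when the score of $i$ is set to zero. Retain each $i\in N_A$ with $P_i\le\tau^{(i)}\le\tau$. Assign it to the region of the first seed in $N_i$.

*Stage 3.* At each retained site, announce the seasons with $qP_{ik}\le\tau^{(i)}$, with directions $\operatorname{sign}(T_{ik})$.

Stage 1 needs a sort, one declustering pass and an incremental count of components. Stage 2 repeats it for each candidate site.

**Theorem 3.1.** *For any graphs $G$ and $L$, Procedure 1 retains every seed in $A$, with $\tau^{(i)}=\tau$, and has the following properties.*

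*(i) If $W$ is the total number of Type I and Type III errors, then*
$$E\left(\frac{W}{\max\{S,1\}}\right)\le\alpha\bar c\le\alpha .$$

*(ii) If $V$ is the number of seeds in $A$ carrying a wrong claim, then for all $\gamma>\alpha$ and $s\ge1$,*
$$\Pr(V\ge\gamma S,\ S\ge s)\le\exp\bigl[-s\{\gamma\log(\gamma/\alpha)-\gamma+\alpha\}\bigr].$$

The ratio $W/S$ bounds the proportion of regions containing any error, the proportion of retained sites containing any error, and the proportion of wrong claims. Thus the regional FDR, the site FDR and the mdFDR are controlled together. Part (ii) shows that, when many regions are reported, the proportion with no real change is exponentially unlikely to exceed $\alpha$ by a fixed amount.

If $G$ consists of disjoint cliques and $L$ is either choice above, Procedure 1 is the three-stage procedure of Clements et al. (2014), with weights when the cliques differ in size. Part (i) therefore contains their theorem. The bound is attained by independent uniform null $p$-values when $q=1$ and both graphs have no edges.

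The proof rests on a more general inequality. Consider any measurable rule that takes a separated set, with its scores, and returns a subset $A$ and positive thresholds $(\tau_i)_{i\in A}$. Call the rule *stable* if its output is unchanged when the score of a member of $A$ is replaced by zero. A stable rule may use the positions of the seeds in any way, and it need not be monotone.

**Theorem 3.2 (Poisson clumping inequality).** *Apply a stable rule to $\Pi$, and let $F=\{i\in A:Q_i\le\tau_i\}$. Then, for every $x\ge0$,*

$$
E\sum_{i\in F}\frac1{\tau_i}\le m\bar c,
\qquad
E\prod_{i\in F}\Bigl(1+\frac{x}{\tau_i}\Bigr)\le e^{m\bar cx}. \tag{3.2}
$$

If all thresholds equaled a fixed $t$ and $|F|$ were Poisson with mean $m\bar ct$, both relations would be equalities. For BH with independent $p$-values, related moment formulas were obtained by Ferreira and Zwinderman (2006).

Since the thresholds may differ between seeds, larger regions can be given more liberal ones. For $B\subseteq\Pi$ and $i\in B$, let $n_i(B)$ be the number of seeds in the region of $B$ containing $i$.

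**Procedure 2 (Size-adaptive regional BH).** For an integer $s\ge1$, call $B\subseteq\Pi$ *$s$-admissible* if

$$
P_i\le\frac\alpha m\min\{s\,n_i(B),\,|B|\}\qquad\text{for all }i\in B. \tag{3.3}
$$

The right side increases with $B$, so the union $A_s$ of all $s$-admissible sets is $s$-admissible. It is found by starting from $\Pi$ and repeatedly deleting seeds that violate (3.3). Let $K=\max\{s:S(A_s)\ge s\}$, and report the regions of $A=A_K$, or nothing if no such $s$ exists. At each seed $i\in A$, announce seasons and directions at threshold
$$\tau_i=\alpha\min\{Kn_i(A),|A|\}/m.$$

**Theorem 3.3.** *Suppose that Procedure 2 reports $S$ regions, and that the $r$th has $n_r$ seeds, of which $V_r$ carry a wrong claim. Then*

$$
E\max\left\{\frac1S\sum_{r=1}^S\frac{V_r}{n_r},\ \frac{\sum_rV_r}{\sum_rn_r}\right\}\le\alpha\bar c .
$$

The first term is the average error over selected families studied by Benjamini and Bogomolov (2014). Here the families themselves are found from the data.

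An analyst may also wish to choose the threshold and the regions after seeing the map. Let $M(t)$ be the largest size of a separated set of sites that are false at $t$.

**Theorem 3.4.** *For all $\theta>0$, $0<\delta<1$ and $y>0$,*

$$
\Pr\left\{M(t)\ge\frac{\log(1/\delta)+(e^\theta-1)mt}{\theta}\ \text{ for some }t>0\right\}\le\delta, \tag{3.4}
$$

$$
\Pr\{M(t)\ge ymt\ \text{ for some }t>0\}\le1/y. \tag{3.5}
$$

In any family of disjoint, mutually nonadjacent sets of sites, at most $M(t)$ contain a wrong claim at threshold $t$. Thus (3.4) covers all such families and all thresholds at once. For example, take $\delta=0.05$ and $e^\theta=1+\log20$. With probability at least $0.95$, every excursion set $\mathcal E(t)$ has at most $2.17(1+mt)$ connected components containing an error.

Inequality (3.4) has the constants of the exponential martingale bound for a Poisson process. At a fixed $t$, bounds of this kind are due to Erdős and Tetali (1990) and Janson (1990). The choice $e^\theta=1+\log(1/\delta)$ extends the envelope of Katsevich and Ramdas (2020) from independence to local dependence, with the same constant.

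## 4. Comparison with existing procedures

One might omit the declustering and count features of $\mathcal E(t)$ directly. Let $C(t)$ be its number of connected components. The *component procedure* reports the components of the largest nonempty $\mathcal E(t)$ whose scores are all at most $\alpha C(t)/m$. The *local minimum procedure* instead counts and reports the sites of $\mathcal E(t)$ whose scores are smaller than those of all their neighbors. A reported feature is false if it contains a wrong claim at the largest score in the selected set.

**Theorem 4.1.** *For either procedure, the supremum of the FDR over all graphs and all distributions satisfying (2.1) lies between*

$$
\alpha\sum_{s=1}^{\lfloor1/\alpha\rfloor}\frac1s
\qquad\text{and}\qquad
\alpha\{1+\log(1/\alpha)\}.
$$

*The lower bound holds even if only features consisting entirely of true nulls count as false.*

The way clusters are counted therefore matters. The next result shows that the correct count costs little when few clusters are close together. Let $t_\alpha$ be the largest score reported by the component procedure at level $\alpha$, with $t_\alpha=-\infty$ if there is none.

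**Theorem 4.2.** *With contiguous regions, Procedure 1 satisfies $A\subseteq\Pi(t_\alpha)$. Let $0\le\varepsilon<1$, and suppose that at least a fraction $1-\varepsilon$ of the components of $\mathcal E(t_{(1-\varepsilon)\alpha})$ lie at distance greater than three from all the others. Then*

$$
\Pi(t_{(1-\varepsilon)\alpha})\subseteq A,
\qquad
\mathcal E(t_{(1-\varepsilon)\alpha})\subseteq N_A .
$$

*For peaks the same statements hold with BH on the scores in place of the component procedure. The condition is then that at least a fraction $1-\varepsilon$ of the sites rejected at level $(1-\varepsilon)\alpha$ have no rejected neighbor.*

These statements hold for every data set. In particular, if all components found at level $\alpha$ are well separated, Procedure 1 reports exactly one region for each.

Clements et al. (2014) defended their independence assumption by noting that few subregion minima were within the variogram range of one another. A version of this diagnostic can be made rigorous. Fix any partition into subregions. Let $S$ be the largest $s$ such that at least $s$ subregions contain a score at most $\alpha s/m$, and reject those subregions, as in their first stage. Represent each rejected subregion by its most significant site.

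**Theorem 4.3.** *Let $V$ be the number of representatives that are false at $\alpha S/m$, and $U$ the number adjacent to another representative. Then*

$$
E\left(\frac V{\max\{S,1\}}\right)\le\alpha\bar c+E\left(\frac U{\max\{S,1\}}\right).
$$

## 5. Applications to spatial fields

For a smooth field, the expected number of noise peaks above a level is much smaller than the expected number of pixels above it. Our results permit calibration by the smaller number.

Let $X=\mu+\xi$ on $\mathbb R^d$, where $\mu$ is a continuous signal and $\xi$ is continuous stationary noise. Assume that the restrictions of $\xi$ to sets more than $r$ apart are independent. Let $\Lambda(u)<\infty$ be the expected number of local maxima of $\xi$ with height at least $u$ in a cube $D=[0,a)^d$. For smooth Gaussian noise it is given by the Kac–Rice formula. Give a local maximum of $X$ of height $u$ the score $\Lambda(u)$. Assume that, almost surely, $X$ has finitely many local maxima in $D$, with distinct scores.

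**Corollary 5.1.** *Go through these maxima from highest to lowest, discarding each one within distance $r$ of one already kept. Let $u_1>u_2>\cdots$ be the heights of those kept, and report the first*

$$R=\max\{s:\Lambda(u_s)\le\alpha s\},$$

*with $R=0$ if there is no such $s$. The expected proportion of reported peaks outside the closed support of $\mu$ is at most $\alpha$.*

This holds for every domain size and every signal, and the noise need not be Gaussian. Several other settings are covered directly by (2.2).

*Markov fields.* Let $X\sim N(\mu,\Omega^{-1})$, where $\Omega$ is known and vanishes at distinct nonadjacent sites. Correlations may extend over the whole map. The statistics $Z_i=(\Omega X)_i/\Omega_{ii}^{1/2}$, of the kind used by Hall and Jin (2010), are nevertheless independent of their nonneighbors, because $\operatorname{Cov}(\Omega X)=\Omega$. Take $\beta_i=(\Omega\mu)_i$. A correct discovery at $i$ then locates signal within $N_i$.

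*Decaying Gaussian correlations.* If the covariance $\Sigma$ is known, add independent Gaussian noise with covariance $\Gamma$. Here $\Gamma_{ij}=-\Sigma_{ij}$ for $j\notin N_i$, $\Gamma_{ii}=\sum_{j\notin N_i}|\Sigma_{ij}|$, and all other entries are zero. This matrix is diagonally dominant, hence positive semidefinite, and the perturbed field has dependency graph $G$. For exponential correlation on a lattice, the added variance decays exponentially in the neighborhood radius.

*Scan statistics.* The "sites" may be windows of any shapes and sizes, each with a prior weight and a $p$-value computed within it. Two windows are adjacent if they come within the range of dependence. Procedure 1 for peaks then controls the FDR among the separated windows it selects.

*Confidence intervals.* Take $q=1$, and let $Q_i$ be the $p$-value at the true value of $\beta_i$, assumed valid given $\mathcal F_i$. The inverted interval of level $1-\tau$ misses $\beta_i$ exactly when $Q_i\le\tau$. By Theorem 3.2, intervals of level $1-\alpha S/m$ at the $S$ reported peaks have false coverage rate [Benjamini and Yekutieli (2005)] at most $\alpha$.

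## 6. Discussion and concluding remarks

A grid of independent subregions is not needed for a three-stage directional analysis. Greedy declustering supplies the same leave-one-out structure at boundaries chosen by the data. It gives control for peaks and connected regions, along with Poisson tail bounds.

Some limitations remain. The graph must be large enough for (2.1) to hold, and an estimated variogram range does not certify this. Corollary 5.1 uses the expected number of noise peaks, so it does not cover versions that substitute the observed number. Cluster extent or mass can be used when computed in a fixed window, but we have not proved exact FDR control when the relevant neighborhood is itself random. Finally, our comparisons are theoretical, and we have not reanalyzed the vegetation data.

## Appendix: Proofs

**Proof of (3.1).** Since $\Pi$ is separated and contains $J$, the set $\Pi\setminus J$ lies outside $N_J$. A site outside $N_J$ has no neighbor in $J$. It therefore belongs to $\Pi\setminus J$ exactly when none of its earlier neighbors does. This is the recursion defining $\Pi^{(-J)}$, and it has a unique solution. ∎

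**Lemma A.1.** *Let $F$ be a random separated set, with positive thresholds satisfying $Q_i\le\tau_i$ for $i\in F$. Suppose that for every nonempty separated $J$ there are positive functions $\tau_i^J$, $i\in J$, of $(Z_j:j\notin N_J)$ such that $\tau_i=\tau_i^J$ on $\{J\subseteq F\}$. Then (3.2) holds.*

*Proof.* Inequality (2.2) extends to $\mathcal F_i$-measurable thresholds, by rounding them up to a grid and letting its mesh tend to zero. For a fixed separated $J$,

$$
I(J\subseteq F)\prod_{i\in J}\frac1{\tau_i}\le\prod_{i\in J}\frac{I(Q_i\le\tau_i^J)}{\tau_i^J}.
$$

Fix $i\in J$. Since $J$ is separated, $\tau_i^J$ and all factors on the right other than the $i$th are $\mathcal F_i$-measurable. The $i$th factor has conditional expectation at most $c_i$. Removing the factors one at a time gives

$$
E\Bigl\{I(J\subseteq F)\prod_{i\in J}\tau_i^{-1}\Bigr\}\le\prod_{i\in J}c_i .
$$

Summing over singletons proves the first inequality. Expanding the product proves the second:

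$$
E\prod_{i\in F}\Bigl(1+\frac x{\tau_i}\Bigr)\le\sum_{J\text{ separated}}x^{|J|}\prod_{i\in J}c_i\le\prod_{i=1}^m(1+xc_i)\le e^{m\bar cx}.\qquad\blacksquare
$$

**Proof of Theorem 3.2.** For a separated $J$, apply the rule to the separated set $J\cup\Pi^{(-J)}$, with scores zero on $J$. Let $\tau_i^J$ be the threshold it gives to $i\in J$, or $1$ if $i$ is not selected. This depends only on data outside $N_J$.

On $\{J\subseteq F\}$, identity (3.1) shows that this seed set is $\Pi$. By stability, setting the scores in $J$ to zero one at a time leaves the output unchanged. Hence $\tau_i^J=\tau_i$, and Lemma A.1 applies. ∎

**Proof of Theorem 3.1.** We first check that Stage 1, with $\tau_i=\tau$, is stable. Set the score of a member of $A$ to zero. Then $A$ remains a level set of the scores and still satisfies the Stage 1 inequality. The larger level sets are unchanged, as are their numbers of regions and their maximum scores, so they still fail it. Thus $A$ and $\tau$ are unchanged. With (3.1), this gives $\tau^{(i)}=\tau$ for $i\in A$, so these seeds are retained.

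For every site, $\tau^{(i)}$ is $\mathcal F_i$-measurable. It is positive, because the set of seeds with score zero satisfies the Stage 1 inequality. At a retained site,
$$\frac1S=\frac{\alpha}{m\tau}\le\frac{\alpha}{m\tau^{(i)}}.$$
By (2.1),

$$
E\left(\frac W{\max\{S,1\}}\right)\le\frac\alpha m\sum_{i,k}E\left\{\frac{I(Q_{ik}\le\tau^{(i)}/q)}{\tau^{(i)}}\right\}\le\frac\alpha{mq}\sum_{i,k}c_{ik}=\alpha\bar c .
$$

For (ii), Theorem 3.2 with $x=\alpha y/m$ gives

$$E\{(1+y/S)^VI(S\ge1)\}\le e^{\alpha y},\qquad y>0.$$

Since $(1+y/S)^S$ increases with $S$, the probability in (ii) is at most $e^{\alpha y}(1+y/s)^{-\gamma s}$. Take $y=s(\gamma/\alpha-1)$. ∎

**Proof of Theorem 3.3.** Let $i\in A_K$, set its score to zero, and denote the new sets by $A_s'$. Fix $s\ge K$. The sets $A_s$ increase with $s$, so $i\in A_s$. Also $A_s\subseteq A_s'$.

The original score of $i$ satisfies (3.3) for $A_s$, and hence for the larger set $A_s'$. No other score has changed, so $A_s'$ is $s$-admissible for the original scores. Thus $A_s'=A_s$ for all $s\ge K$. It follows that $K$, $A$ and the thresholds are unchanged, so the rule is stable. Theorem 3.2 gives

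$$
E\sum_{i\in F}\frac1{\min\{Kn_i(A),|A|\}}\le\alpha\bar c .
$$

Since $K\le S$, this sum dominates both error proportions. ∎

**Proof of Theorem 3.4.** We use maximum separated sets, an idea taken from Nguyen and Fithian (2025). Fix $a\ge0$ and $\kappa>0$. For integers $s>a$, put $t_s=(s-a)/(\kappa m)$.

If $s=M(t)\ge a+\kappa mt$ for some $t>0$, then $s>a$ and $t\le t_s$, so $M(t_s)\ge s$. It therefore suffices to bound the probability of the event $\mathcal B$ that $M(t_s)\ge s$ for some $s>a$.

On $\mathcal B$, let $K$ be the largest such $s$. Let $F$ be the first, in a fixed enumeration, of the separated sets of $K$ sites false at $t_K$, and put $\tau_i=t_K$. Off $\mathcal B$, let $F$ be empty.

For a nonempty separated $J$, let $K^J$ be the largest $s>a$ for which there is a separated set outside $N_J$ with at least $s-|J|$ sites, all false at $t_s$. Put $\tau_i^J=t_{K^J}$, or $1$ if there is no such $s$. This depends only on data outside $N_J$.

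Suppose $J\subseteq F$. The set $F\setminus J$ shows that $K^J\ge K$. The sites of $J$ are therefore false at $t_{K^J}$. Adding them to the set defining $K^J$ gives $M(t_{K^J})\ge K^J$, so $K^J=K$. Hence Lemma A.1 applies.

With $a=0$ and $\kappa=y$ we have $K/t_K=ym$. The first inequality of (3.2) then gives $ym\Pr(\mathcal B)\le m$, which proves (3.5).

For (3.4), take $a=\log(1/\delta)/\theta$ and $\kappa=(e^\theta-1)/\theta$. The second inequality of (3.2), with $x=z/m$ and $z>0$, gives

$$
E\{e^{Ku}I(\mathcal B)\}\le e^z,\qquad u=\log\Bigl(1+\frac z{mt_K}\Bigr). \tag{A.1}
$$

Let $g(u)=u/(e^u-1)$. Since $K=a+\kappa mt_K$, we have

$$Ku=au+\kappa z\,g(u).$$

The function $g$ has negative derivative on $(0,\infty)$. It is convex, because $g(2v)=v\coth v-v$ and
$$(v\coth v)''=2(v\coth v-1)/\sinh^2v>0.$$
Choose $z=-a/\{\kappa g'(\theta)\}>0$. Then the convex function $au+\kappa zg(u)$ is minimized at $u=\theta$. Since $\kappa g(\theta)=1$, it follows that $Ku\ge a\theta+z$ on $\mathcal B$. Now (A.1) gives $\Pr(\mathcal B)\le e^{-a\theta}=\delta$. ∎

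**Proof of Theorem 4.1.** For the upper bound we follow the linking argument of Su (2018). If $R\ge1$ features are reported, choosing one false site from each false feature gives a separated set of sites false at $\alpha R/m$. The false proportion is thus at most

$$\min\Bigl\{1,\ \alpha\sup_{t>0}\frac{M(t)}{mt}\Bigr\}.$$

By (3.5), its mean is at most $\int_0^1\min\{1,\alpha/v\}\,dv=\alpha\{1+\log(1/\alpha)\}$.

For the lower bound, let $q=1$ and $K=\lfloor1/\alpha\rfloor$. Take $b\ge2$ null sites and nonnull sites $f_l,g_l$ for $1\le l<K$, so that $m=b+2(K-1)$. The null sites and the $g_l$ form a clique, and $f_l$ is adjacent only to $g_l$. Signs at nonnull sites are always correct.

The null $p$-values are the fractional parts of $\zeta+j/b$, $j=1,\dots,b$, with $\zeta$ uniform on $(0,1)$. Their minimum $Y$ is uniform on $(0,1/b)$, and the others exceed $1/b$. With $\eta=\alpha/m$, put

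$$
P_{f_l}=(l+1)\eta,\qquad
P_{g_l}=\begin{cases}(l+\tfrac12)\eta,&Y\le l\eta,\\ 1,&\text{otherwise.}\end{cases}
$$

The nonneighbors of each null site have constant data, so (2.1) holds.

For $1\le s\le K$, the event $(s-1)\eta<Y\le s\eta$ has probability $b\eta$, since $K\eta\le1/b$. On this event, $\mathcal E(s\eta)$ consists of one null site and $f_1,\dots,f_{s-1}$. These are $s$ components and $s$ local minima.

Every larger excursion set has a score above $s\eta$. It has at most $s$ components and at most $s$ local minima, because for $l\ge s$ the site $g_l$ enters after the null site and before $f_l$. Both procedures therefore report $s$ features, one of them null. Their FDR is at least

$$\frac bm\,\alpha\sum_{s=1}^K\frac1s .$$

Let $b\to\infty$. ∎

**Proof of Theorem 4.2.** The territories of $\Pi(t)$ are disjoint, and each contains a component of $\mathcal E(t)$. Hence $S(\Pi(t))\le C(t)$. If $A$ is nonempty and $t=\max_{i\in A}P_i$, then $t\le\alpha S(A)/m\le\alpha C(t)/m$. Thus $t\le t_\alpha$.

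The first site of any component of $\mathcal E(t)$ is a seed. If the component is at distance greater than three from all others, its seeds are linked to no other seeds of $\Pi(t)$. So, at $t=t_{(1-\varepsilon)\alpha}$, provided something is reported at that level,

$$
t\le(1-\varepsilon)\alpha C(t)/m\le\alpha S(\Pi(t))/m .
$$

Therefore $\Pi(t)\subseteq A$ and $\mathcal E(t)\subseteq N_{\Pi(t)}\subseteq N_A$.

For peaks, replace $C(t)$ by $|\mathcal E(t)|$. The same argument applies, since $|\Pi(t)|\le|\mathcal E(t)|$ and every site of $\mathcal E(t)$ with no neighbor in $\mathcal E(t)$ is a seed. ∎

**Proof of Theorem 4.3.** Let $S^{(i)}\ge1$ be the value of $S$ after setting $P_i=0$ and $P_j=\infty$ for all neighbors $j$ of $i$. It is $\mathcal F_i$-measurable.

Suppose that $i$ is a representative adjacent to no other. All $S$ representatives remain significant after the change, so $S^{(i)}\ge S$. At any threshold $\alpha s/m$ with $s\ge S$, no new subregion is counted, so $S^{(i)}\le S$. Hence

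$$
\frac{V-U}{\max\{S,1\}}\le\sum_i\frac{I(Q_i\le\alpha S^{(i)}/m)}{S^{(i)}} .
$$

By (2.2), the right side has mean at most $\alpha\bar c$. ∎

**Proof of Corollary 5.1.** Divide $D$ into $m$ congruent half-open cubes, and join two cubes when their closures are within distance $r$. Let $Z_i$ record the positions and heights of the maxima of $X$ in cube $i$. It is determined by the field in any neighborhood of the closed cube, so it is independent of $\mathcal F_i$.

Let $mP_i$ be the smallest score of a maximum in cube $i$. Let $mQ_i$ be the smallest score of such a maximum outside the support of $\mu$. An empty minimum is $\infty$.

A maximum of $X$ outside that support is a maximum of $\xi$ with the same height. By the definition of $\Lambda$, the expected number of maxima of $\xi$ in $D$ with score at most $mt$ is at most $mt$. Stationarity then gives $\Pr(Q_i\le t)\le t$, so (2.2) holds with $c_i=1$.

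Apply Stage 1 for peaks, and report the highest maximum in each selected cube. If that maximum lies outside the support, then $Q_i=P_i\le\tau$. By Theorem 3.2, the expected false proportion is at most $\alpha$.

For almost every realization and every sufficiently fine mesh, the maxima lie in distinct cubes, and two of these cubes are adjacent exactly when their maxima are within distance $r$. Empty cubes come last in the order and are never selected. The discrete procedure then coincides with the stated one, and bounded convergence completes the proof. ∎
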